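# Learning Mixtures of Markov Chains Agnostically in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimation for mixtures of $k$ Markov chains on $S$ states from unlabeled trajectories of length $n$. The chains may be time-varying, and we assume nothing about separation, mixing, or transition probabilities. The data distribution itself is arbitrary. We give an algorithm, **Merge-and-Slice**, whose Hellinger error is at most twice that of the best $k$-component mixture, plus $\varepsilon$. Its running time is quasi-polynomial in $n$, $S$, $k$ and $1/\varepsilon$ jointly. To our knowledge, no algorithm subexponential in $k$ was known for this class, even on clean data. Known statistical query lower bounds show that quasi-polynomial complexity is necessary in that model. Our main tool computes a subspace of quasi-polynomial dimension that approximately contains the square root of any given Markov chain, on the region where that chain is present in the data. We extend the result to data in which most trajectories are outliers, and to mixtures of graphical models of polylogarithmic treewidth.

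## 1 Introduction

Sequential data are often pooled from several unlabeled sources, such as users of a service or demonstrators controlling a robot. A mixture of Markov chains is the basic model for such data. It contains mixtures of product distributions, whose learnability has been studied for decades [1–3].

The available guarantees have three limitations. Algorithms for mixtures of Markov chains need rank, separation, or mixing conditions [4–6]. Algorithms without such conditions concern product distributions, and their cost is exponential in the number of components [2, 3]. Both groups assume that the data come from the model. Robust algorithms remove this last assumption, but cover much smaller classes [7–10]. We therefore ask: *can a mixture of many arbitrary Markov chains be learned without an exponential cost, even when the model is wrong?*

**Our Contributions.** We answer this question affirmatively.

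- **A quasi-polynomial agnostic learner.** Given samples from any distribution, our algorithm achieves Hellinger error $2\,\mathrm{opt}_k+\varepsilon$ in time $\exp(O(\log^2 n\,\log^2(nSk/\varepsilon)))$ (Theorem 1). Here $\mathrm{opt}_k$ is the error of the best mixture of $k$ chains.

- **Subspace recovery.** Exponentially many different chains can each account for half of the same distribution. We show that a single small subspace nevertheless captures their square roots, and that it can be computed from samples (Theorem 2).

- **A majority of outliers.** Suppose only an $\alpha$-fraction of the data comes from a Markov chain. We learn a model whose excess log-loss on a typical trajectory of that chain is $\log(1/\alpha)+O(1)$, regardless of its length (Theorem 3).

- **Graphical models.** The agnostic guarantee extends to mixtures of arbitrary graphical models on a known graph of polylogarithmic treewidth (Theorem 4).

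**Related Work.** For mixtures of binary product distributions, Freund and Mansour [1] treated $k=2$, and Feldman, O'Donnell and Servedio [2] obtained time $(n/\varepsilon)^{O(k^3)}$. Chen and Moitra [3] reduced the exponent to $O(k^2)$, and to $O(\log k)$ for mixtures of subcubes, with prefactors depending on $k$. Mixtures of Markov chains have been learned under nondegeneracy conditions [4, 5], and under separation and mixing [6].

On the robust side, polynomial-time algorithms exist for one binary product distribution [7, 10], for a mixture of two balanced ones [7], and for one balanced Bayesian network whose parent configurations are not too rare [8, 9]. Arulandu et al. [10] name mixtures of products and graphical models as further targets. Rohatgi et al. [11] study the agnostic Hellinger objective for sequence models. They show that next-token objectives can lose a factor linear in the length, in squared Hellinger distance.

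Several of our ingredients have precedents. Merging and shrinking subspaces along a binary tree is the plan of the ground-state algorithms in [12]. Quasi-polynomial density estimation is known for spherical Gaussian mixtures [13, 14], and [14] refreshes its warm starts from the model learned so far. Spanning sets of conditional laws are used in [15], which requires conditional queries to the target. We receive only samples, and query our own intermediate models. Finally, positive semidefinite density models appear in [16], and the robustness of likelihood methods over convex models is discussed in [17].

## 2 Background and Problem Formulation

**Model.** A trajectory is $x=(x_0,\dots,x_n)\in[S]^{n+1}$. A *Markov chain* is any law of the form
$$P(x)=p_0(x_0)\prod_{t=1}^n p_t(x_t\mid x_{t-1}).$$
Let $\mathcal M_k$ be the set of mixtures of at most $k$ Markov chains. By padding, we assume $n=2^L$ with $L\ge1$.

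Norms and inner products are taken with respect to counting measure. The Hellinger distance is $H(P,Q)=\|\sqrt P-\sqrt Q\|$. It satisfies $\mathrm{TV}\le H\le\sqrt{2\,\mathrm{TV}}$.

> **Problem 1.** Given independent samples from an arbitrary distribution $W$ on trajectories, output a distribution $Q$ whose error $H(W,Q)$ is comparable to $\mathrm{opt}_k:=\min_{M\in\mathcal M_k}H(W,M)$.

The output need not belong to $\mathcal M_k$, but it must support sampling and density evaluation. We count real arithmetic operations, and treat square roots and symmetric eigendecompositions as exact primitives of polynomial cost.

**Intervals and bridges.** A *dyadic interval* of level $\ell$ is $I=[a,b]$ with $a=j2^\ell$ and $b=(j+1)2^\ell\le n$. All intervals below are dyadic. If $\ell\ge1$, the halves $I^-$ and $I^+$ share their midpoint.

A *segment* on $I$ is a string $z=(z_a,\dots,z_b)$, and its endpoints are $\partial z=(z_a,z_b)$. Let $\mathcal H_{I,\sigma}$ be the space of real functions on segments that vanish unless $\partial z=\sigma$. For a Markov chain $P$, define the unit vector
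$$\psi_{I,\sigma}(z):=\sqrt{P(x_I=z\mid \partial x_I=\sigma)}\in\mathcal H_{I,\sigma}.$$
Quantities that depend on $P$ are only used for endpoints and segments of positive $P$-probability.

If $\sigma=(s,s')$ and $p_u$ is the conditional probability of midpoint state $u$, the Markov property gives
$$\psi_{I,\sigma}=\sum_u\sqrt{p_u}\;\psi_{I^-,(s,u)}\,\psi_{I^+,(u,s')}.\tag{1}$$
The summands have disjoint supports, and each is a tensor product.

**Challenges.** The components can overlap, so clustering the trajectories may be impossible. Listing all candidate components is also too expensive. For example, let $W$ be uniform on $[S]\times\{1,2\}$. Every map $[S]\to\{1,2\}$ defines a chain $P$ with $W\ge P/2$, and an accurate list of these chains has size $2^{\Omega(S)}$. Finally, misspecification can remove an arbitrary part of a component. What remains of that component need not be Markov.

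## 3 The Merge-and-Slice Algorithm

For each interval $J$, the algorithm builds a subspace $\mathcal V_J$ meant to contain the relevant bridge vectors. Equation (1) suggests multiplying the subspaces of the two halves. This squares the dimension, so each merge must be followed by a reduction.

$\blacksquare$ **Fitting.** Let $\phi=(\phi_1,\dots,\phi_r)$ be an orthonormal basis of a subspace $\mathcal V$. Every matrix $A\succeq0$ of trace one defines a density $\phi^\top A\phi$. We use the following routine on this convex family.

> **Lemma 1 (Fitting).** Let $\beta,\delta\in(0,1]$. From $\mathrm{poly}(r,1/\beta,1/\delta)$ samples of any distribution $W$, and as many operations and evaluations of $\phi$, the routine $\mathrm{Fit}(\mathcal V,\beta,\delta)$ returns a density $Q=\phi^\top A\phi$ with $A\succ0$. With probability at least $1-\delta$,
> $$\mathbb E_W[f^2/Q]\le(1+\beta)\|f\|^2\qquad\text{for all }f\in\mathcal V.\tag{2}$$

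Here $0/0=0$. If $\mathcal V=\{0\}$, the routine returns the uniform distribution.

$\blacksquare$ **Slicing.** Let $Q_J$ be a distribution on segments of $J$, and let $I=[a,b]\subsetneq J$. For a segment $y$ on $J$ and a state $s'$, define the *slice*
$$g_{I,y,s'}(z):=\sqrt{Q_J(x_I=z\mid x_{\le a}=y_{\le a},\ x_b=s')},\tag{3}$$
whenever the conditioning event has positive probability. The notation $x_{\le a}$ refers to the coordinates of $J$ up to $a$.

$\blacksquare$ **Recombining.** A *dictionary* on $J$ is a finite set of vectors, each belonging to some $\mathcal H_{I,\sigma}$ with $I\subseteq J$. A *product with $b$ pieces* is obtained by splitting $J$ into $b$ consecutive dyadic intervals and multiplying one dictionary vector for each interval.

Given $\alpha,\gamma,\delta\in(0,1)$, set
$$\xi=\frac{\gamma}{20n^2},\qquad K=\frac8{\alpha\xi},\qquad T=\Big\lceil\frac{KnS^2}{\xi}\ln\frac{3n^2S^2}{\delta}\Big\rceil,\qquad m=\lceil52\ln K\rceil,\qquad B=1+15L^2m.$$

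> **Algorithm 1: Merge-and-Slice$(\alpha,\gamma,\delta)$**
>
> For each $J$ of level $0$, let $\mathcal V_J$ contain all functions on $J$. Process the other intervals $J$ in order of increasing level.
>
> 1. Let $\mathcal V'_J$ be the span of the products $fg$ with $f\in\mathcal V_{J^-}$ and $g\in\mathcal V_{J^+}$.
> 2. Compute $Q_J=\mathrm{Fit}(\mathcal V'_J,1,\delta/(3n))$ from fresh samples restricted to $J$.
> 3. Draw $T$ independent segments $y$ from $Q_J$.
> 4. Start a new dictionary with the indicators of all level-$0$ segments in $J$. For every sampled $y$, every $I\subsetneq J$ of positive level, and every $s'$ for which (3) is defined, add the orthogonal projection of $g_{I,y,s'}$ onto $\mathcal V_I$, computed to error $\xi$.
> 5. Let $\mathcal V_J$ be the span of all products with at most $B$ pieces.
>
> Return $\mathcal V=\mathcal V_{[0,n]}$.

Each $\mathcal V_I$ is spanned by vectors with fixed endpoints. Projection onto it therefore preserves every $\mathcal H_{I,\sigma}$.

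**Key Messages.** The fitted model $Q_J$ need not be accurate. It only has to give a component's trajectories at least $1/K$ of their true probability. Its prediction errors over consecutive intervals then sum to $O(\log K)$, however many intervals there are. Thus most slices are very close to the true bridges, and few pieces are needed to correct the others. Neither $T$ nor $B$ depends on the dimensions at earlier levels, so the dimension does not grow from merge to merge.

## 4 Main Results

Our learner sets $\beta=(\varepsilon/6)^4$, computes $\mathcal V$ by Algorithm 1 with parameters $(\beta^2/k,\ \beta,\ \delta/(2k))$, and returns $Q=\mathrm{Fit}(\mathcal V,\beta,\delta/2)$.

> **Theorem 1 (Agnostic learning).** Let $k\ge1$ and $\varepsilon,\delta\in(0,1)$. For every distribution $W$ on trajectories, with probability at least $1-\delta$,
> $$H(W,Q)\le2\,\mathrm{opt}_k+\varepsilon.$$
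> The number of samples and the running time are at most
> $$\exp\Big(O\Big(\log^2n\cdot\log^2\frac{nSk}{\varepsilon\delta}\Big)\Big).$$
> The same bound holds for sampling from $Q$ and for evaluating its density and marginals.

**Discussion.**

- **Many components.** The cost remains quasi-polynomial when $k$ is polynomial in $n$. On clean mixtures of product distributions, this improves on the exponential dependence on $k$ in [2, 3].

- **Corruption.** If $\mathrm{TV}(W,M)\le\eta$ for some $M\in\mathcal M_k$, then $H(M,Q)\le3\sqrt{2\eta}+\varepsilon$. The algorithm does not need to know $\eta$. The order $\sqrt\eta$ is optimal, because $\mathrm{Ber}(0)$ and $\mathrm{Ber}(\eta)$ are at total variation distance $\eta$ and Hellinger distance at least $\sqrt\eta$.

- **Quasi-polynomial cost is needed.** The uniform distribution on strings with even parity on $r$ hidden coordinates is a mixture of $2^{r-1}$ product distributions. This gives the known $n^{\Omega(\log k)}$ statistical query lower bound for $k\le\mathrm{poly}(n)$; see [3]. The stronger $n^{\Omega(\sqrt k)}$ bound in [3] concerns accuracy exponentially small in $\sqrt k$, and is consistent with Theorem 1.

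**Proof Sketch.** Theorem 1 follows from Lemma 1 and a statement about one chain at a time.

> **Theorem 2 (Subspace recovery).** Fix any distribution $W$ and any Markov chain $P$, and let $G=\{x:0<\alpha P(x)\le W(x)\}$. With probability at least $1-\delta$, the output of Algorithm 1 contains a vector $f$ such that
> $$\|f\|\le1,\qquad\sum_{x\in G}\big(f(x)-\sqrt{P(x)}\big)^2\le\gamma.$$
> The dimension, sample size and running time are at most $\exp(O(\log^2n\,\log^2(nS/(\alpha\gamma\delta))))$.

To prove it, we measure the quality of a dictionary along a trajectory. Let $\mathcal U_{I,\sigma}$ be the span of the dictionary vectors in $\mathcal H_{I,\sigma}$, and put
$$\Delta_{I,\sigma}:=\mathrm{dist}^2(\psi_{I,\sigma},\mathcal U_{I,\sigma})\in[0,1],\qquad E_J(z):=\sum_{I\subseteq J}\Delta_{I,\partial z_I}.\tag{4}$$
The main approximation result is the following.

> **Lemma 2 (Few pieces suffice).** Fix a Markov chain $P$, an interval $J$, an integer $m\ge1$, and a dictionary on $J$ containing all level-$0$ indicators. Let $\mathcal V$ be spanned by the products with at most $1+15L^2m$ pieces. There is a function $\chi$ with values in $[0,1]$, equal to $1$ wherever $E_J\le mL/4$, such that
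> $$\mathrm{dist}(\chi\psi_{J,\sigma},\mathcal V)\le2e^{-m/40}\qquad\text{for every }\sigma.$$

We then show that slicing makes $E_J\le mL/4$ on almost all of $G$. Lemma 2 turns this coarse bound into an accurate approximation, which is what the next merge requires. Appendices C–E contain the proofs.

## 5 Extension to a Majority of Outliers

Theorem 2 places no restriction on the part of $W$ that $P$ does not explain. It therefore applies in the list-decodable regime [18], where inliers are a minority.

> **Theorem 3 (Prediction from a minority of inliers).** Suppose $W=\alpha P+(1-\alpha)W'$, where $P$ is a Markov chain and $W'$ is arbitrary. In time $\exp(O(\log^2n\,\log^2(nS/(\alpha\varepsilon\delta))))$, one can compute $Q$ such that, with probability at least $1-\delta$,
> $$\Pr_{x\sim P}\Big[\frac{P(x)}{Q(x)}>\frac t\alpha\Big]\le\frac8t+\varepsilon\qquad\text{for all }t\ge1.$$

**Main Takeaway.** On a typical inlier, the excess log-loss of $Q$, summed over all next-state predictions, is $\log(1/\alpha)+O(1)$. This is optimal up to the additive constant. Indeed, if $W$ is uniform on $1/\alpha$ trajectories, any one of them could be the inlier chain.

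## 6 Extension to Graphical Models

A distribution on $\Sigma^n$ is a *graphical model* on a graph if it is proportional to a product of nonnegative functions of the cliques. This includes Ising models with arbitrary interactions and external fields, as well as hard constraints.

> **Theorem 4 (Mixtures of graphical models).** Suppose we are given a graph on $n$ vertices and a tree decomposition of width $w$. The guarantee $H(W,Q)\le2\,\mathrm{opt}+\varepsilon$ holds, with probability at least $1-\delta$, for mixtures of $k$ graphical models on that graph. The cost is $\exp(O(\Lambda^2\log^2n))$, where
> $$\Lambda=(w+1)\log n\,\log|\Sigma|+\log\frac{k}{\varepsilon\delta}.$$

## 7 Conclusion

Mixtures of arbitrary Markov chains can be learned agnostically in time quasi-polynomial in all parameters. Our estimator is improper, its sample size is quasi-polynomial, and its exponent does not match the statistical query lower bound. Under $\eta$-corruption, our Hellinger bound gives only $O(\sqrt\eta)$ in total variation. Improving these aspects, and allowing each component its own unknown graph, are left for future work.

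## Appendix A: Standard Results

**Lemma 3 (Online gradient ascent [19]).** Let $\mathcal K$ be a compact convex set of Euclidean diameter at most $2$. Let $\Gamma_1,\dots,\Gamma_N$ have norm at most $R$, where $\Gamma_t$ may depend on the current iterate $A_t$. Projected gradient ascent with step $2/(R\sqrt N)$ satisfies
$$\sum_t\langle\Gamma_t,A-A_t\rangle\le2R\sqrt N\qquad\text{for all }A\in\mathcal K.$$

**Lemma 4 (Sample minimum).** Let $h$ be a real function on a finite probability space, and let $h^*$ be its minimum over $T$ independent draws. For $p\in(0,1)$, the set $\{h<h^*\}$ has mass at most $p$, except with probability $e^{-pT}$.

*Proof.* Let $\theta$ be the least value for which $\{h\le\theta\}$ has mass greater than $p$. The conclusion holds as soon as one draw falls in that set. ∎

## Appendix B: Fitting and Implementation

**Proof of Lemma 1.** Let $\mathcal K=\{A:\operatorname{tr}A=1,\ A\succeq\frac{\beta}{4r}\mathrm{Id}\}$. At iterate $A_t$, draw $x^t\sim W$ and use the gain
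$$\Gamma_t=\frac{\phi(x^t)\phi(x^t)^\top}{\phi(x^t)^\top A_t\phi(x^t)},$$
with $\Gamma_t=0$ if $\phi(x^t)=0$. Then $\|\Gamma_t\|_F\le R:=4r/\beta$ and $\langle\Gamma_t,A_t\rangle\le1$.

Let $\bar\Gamma_t$ be the conditional mean of $\Gamma_t$ given the past. By orthogonality of martingale differences and Markov's inequality, with probability at least $1-\delta$,
$$\Big\|\frac1N\sum_t(\Gamma_t-\bar\Gamma_t)\Big\|_F\le\frac R{\sqrt{N\delta}}.$$
Take $N=\lceil(12R/\beta)^2/\delta\rceil$. Lemma 3 then gives $\frac1N\sum_t\langle\bar\Gamma_t,A\rangle\le1+\beta/4$ for all $A\in\mathcal K$.

For a unit vector $f=v^\top\phi$, choose $A=(1-\beta/4)vv^\top+\frac\beta{4r}\mathrm{Id}$. Writing $Q_t=\phi^\top A_t\phi$, we obtain
$$\frac1N\sum_t\mathbb E_W[f^2/Q_t]\le\frac{1+\beta/4}{1-\beta/4}\le1+\beta.$$
Return $Q=\frac1N\sum_tQ_t$. Convexity of $q\mapsto1/q$ gives (2). ∎

**Representation.** A dictionary has at most $2nS^2T$ vectors. Each $\mathcal V_J$ therefore has a spanning set of size at most
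$$r_0:=(2nS^2T+1)^B=\exp\big(O(\log^2n\,\log^2(nS/(\alpha\gamma\delta)))\big),$$
and $\mathcal V'_J$ has one of size at most $r_0^2$.

We store all vectors in one shared circuit. Each gate belongs to some $\mathcal H_{I,\sigma}$ and has one of three types:

- a level-$0$ indicator;
- a linear combination of earlier gates in the same space;
- a product of a gate on $I^-$ and a gate on $I^+$ with matching midpoint state.

A product with several pieces is a nested product of the third type. The circuit has size $\mathrm{poly}(r_0)$.

Fix a product set $Z=\prod_tZ_t$. For gates $f,g$ on the same interval $I$, consider $\sum_{z\in Z_I}f(z)g(z)$. This expression is bilinear, and it factors over the two halves when both gates are products. Dynamic programming over pairs of gates computes all these sums in time $\mathrm{poly}(r_0)$.

In particular, we can compute Gram matrices and orthonormal bases, separately for each endpoint pair. We can also compute the probability of any product set under a fitted density. This permits conditioning and coordinate-by-coordinate sampling.

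**Projections.** Let $g$ be a slice and $\phi_i$ a basis vector of $\mathcal V_I$. Then
$$\langle\phi_i,g\rangle=\mathbb E_{z\sim g^2}[\phi_i(z)/g(z)],$$
and the integrand has second moment at most one. Averaging $N_0$ draws estimates the projection with mean squared error at most $r_0/N_0$. The estimate has the same endpoints as $g$.

There are at most $n^2TS$ projections. With $N_0=\lceil3n^2TSr_0/(\xi^2\delta)\rceil$, all have error at most $\xi$, except with probability $\delta/3$. This proves the complexity claims in Theorems 1 and 2.

## Appendix C: Proof of Lemma 2

We first approximate exponentially damped bridge vectors, which still factor as in (1). We then combine them into a sharp cutoff.

$\blacksquare$ **A graded family of subspaces.** At level $0$, put $\mathcal V^d_{I,\sigma}=\mathcal H_{I,\sigma}$ for all $d\ge0$. At higher levels, put $\mathcal V^0_{I,\sigma}=\mathcal U_{I,\sigma}$. For $d\ge1$ and $\sigma=(s,s')$, define
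$$\mathcal V^d_{I,\sigma}=\mathcal U_{I,\sigma}+\sum_u\ \sum_{d'+d''\le d}\mathcal V^{d'}_{I^-,(s,u)}\otimes\mathcal V^{d''}_{I^+,(u,s')}.$$
These spaces increase with $d$ and eventually equal $\mathcal H_{I,\sigma}$.

At level $\ell$, the space $\mathcal V^d_{I,\sigma}$ is spanned by products with at most $1+d\ell$ pieces. This follows by induction, since $2+d(\ell-1)\le1+d\ell$ for $d\ge1$. In particular, $\mathcal V^{15Lm}_{J,\sigma}\subseteq\mathcal V$.

Let $\Pi_d$ project onto the orthogonal complement of $\mathcal V^{d-1}_{I,\sigma}$ in $\mathcal V^d_{I,\sigma}$, where $\mathcal V^{-1}_{I,\sigma}=\{0\}$. With $\tau=1/(5L)$, define
$$\Phi(f):=\sum_{d\ge0}(1+\tau)^d\|\Pi_df\|^2=\|f\|^2+\tau\sum_{d\ge0}(1+\tau)^d\,\mathrm{dist}^2(f,\mathcal V^d_{I,\sigma}).\tag{5}$$

$\blacksquare$ **Damped bridges.** Fix $\lambda\ge1/L$ and let $\varphi_{I,\sigma}=e^{-\lambda E_I}\psi_{I,\sigma}$, where $E_I$ is defined by (4) using the given dictionary. We claim that at level $\ell$,
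$$\Phi(\varphi_{I,\sigma})\le1-\theta_\ell\big(1-\|\varphi_{I,\sigma}\|^2\big),\qquad\theta_\ell:=\tfrac12-2\tau\ell\in[0,\tfrac12].\tag{6}$$
At level $0$ we have $E_I=0$, and both sides equal one.

Let $\ell\ge1$, and drop the subscripts $I,\sigma$. By (1), $\varphi=e^{-\lambda\Delta}\varphi^\circ$, where
$$\varphi^\circ=\sum_u\sqrt{p_u}\,\varphi_u^-\otimes\varphi_u^+$$
and $\varphi_u^\pm$ are the damped vectors of the halves.

Decomposing both factors by the projections $\Pi_d$ gives an orthogonal decomposition of $\varphi^\circ$. For $d\ge1$, the terms of total degree at most $d$ lie in $\mathcal V^d$. Hence
$$\mathrm{dist}^2(\varphi^\circ,\mathcal V^d)\le\sum_up_u\sum_{d'+d''>d}\|\Pi_{d'}\varphi_u^-\|^2\,\|\Pi_{d''}\varphi_u^+\|^2.$$
Substituting into (5), and keeping the term $d=0$ separate, yields
$$\Phi(\varphi^\circ)\le\sum_up_u\Phi(\varphi^-_u)\Phi(\varphi^+_u)+\tau\,\mathrm{dist}^2(\varphi^\circ,\mathcal U).\tag{7}$$

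Let $\omega=1-\|\varphi^\circ\|^2$. For $\theta,a,b\in[0,1]$ we have
$$(1-\theta a)(1-\theta b)\le1-\theta\big(1-(1-a)(1-b)\big).$$
By the induction hypothesis, the sum in (7) is therefore at most $1-\theta_{\ell-1}\omega$.

Since $0\le\varphi^\circ\le\psi$ pointwise, we also have $\|\psi-\varphi^\circ\|^2\le\omega$. Thus $\mathrm{dist}^2(\varphi^\circ,\mathcal U)\le2\Delta+2\omega$, and
$$\Phi(\varphi^\circ)\le1-\theta_\ell\,\omega+2\tau\Delta.$$

Put $\kappa=1-e^{-2\lambda\Delta}$. By concavity, $\kappa\ge(1-e^{-2})\Delta/L\ge4\tau\Delta$. Consequently,
$$\Phi(\varphi)=(1-\kappa)\Phi(\varphi^\circ)\le1-\frac\kappa2-\theta_\ell(1-\kappa)\omega\le1-\theta_\ell\big(\kappa+(1-\kappa)\omega\big).$$
The last bracket equals $1-\|\varphi\|^2$, which proves (6).

In particular $\Phi(\varphi_{J,\sigma})\le1$. Using $\ln(1+\tau)\ge1/(6L)$, we conclude that
$$\mathrm{dist}(e^{-\lambda E_J}\psi_{J,\sigma},\mathcal V)\le(1+\tau)^{-15Lm/2}\le e^{-5m/4}\qquad\text{for all }\lambda\ge1/L.\tag{8}$$

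$\blacksquare$ **The cutoff.** Let $Y=\exp(-4E_J/(mL))$ and define
$$\chi^\circ=\sum_{m/4\le j\le m}\binom mjY^j(1-Y)^{m-j}\in[0,1].$$
As a polynomial in $Y$, this contains only powers $Y^i$ with $i\ge m/4$. Its coefficients have absolute sum at most $3^m$. Each such power is $e^{-\lambda E_J}$ for some $\lambda\ge1/L$, so (8) gives
$$\mathrm{dist}(\chi^\circ\psi_{J,\sigma},\mathcal V)\le3^me^{-5m/4}\le e^{-m/40}.$$

Where $E_J\le mL/4$, we have $Y\ge1/e$. Hoeffding's inequality then gives
$$1-\chi^\circ\le e^{-2m(1/e-1/4)^2}\le e^{-m/40}.$$
Set $\chi=1$ on this set and $\chi=\chi^\circ$ elsewhere. Since $\|\psi_{J,\sigma}\|=1$, the triangle inequality completes the proof. ∎

## Appendix D: Proof of Theorem 2

Fix $P$, and write $P_J$ for its marginal on $J$. For each $J$ of positive level, apply Lemma 2 to the dictionary that Algorithm 1 builds for $J$. Since $2e^{-m/40}\le2/K\le\xi$, we obtain a function $\chi_J$ such that
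$$\mathrm{dist}(\chi_J\psi_{J,\sigma},\mathcal V_J)\le\xi\qquad\text{for all }\sigma.\tag{9}$$
At level $0$, take $\chi_J\equiv1$. Let $C_J=\{z:\chi_J(z)=1\}$.

We will show that, with probability at least $1-\delta$, every $J$ of positive level satisfies
$$P\big(x\in G,\ \ x_I\in C_I\text{ for all }I\subsetneq J,\ \ x_J\notin C_J\big)\le(2L+3)\xi.\tag{10}$$

$\blacksquare$ **The successful event.** Fix $J$, an interval $I=[a,b]\subsetneq J$ of positive level, and $\sigma=(s,s')$. For a segment $y$ on $J$, let
$$h_{I,\sigma}(y)=\|\psi_{I,\sigma}-g_{I,y,s'}\|^2$$
if $y_a=s$ and the slice is defined. Otherwise let $h_{I,\sigma}(y)=2$. Let $h^*_{I,\sigma}$ be the minimum over the $T$ segments drawn in Line 3.

The function $h_{I,\sigma}$ is determined before these draws. By Lemma 4 and a union bound, except with probability $\delta/3$,
$$Q_J\{y:h_{I,\sigma}(y)<h^*_{I,\sigma}\}\le\frac{\xi}{KnS^2}\qquad\text{for all }J,I,\sigma.\tag{11}$$
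The calls to Fit fail with total probability at most $\delta/3$, and so do the projections. Assume that none of these failures occurs.

Fix $J$ and write $Q=Q_J$. Consider the trajectories $x\in G$ with $x_I\in C_I$ for all $I\subsetneq J$, and write $z=x_J$. We discard four sets of small $P$-mass and show that every remaining $z$ belongs to $C_J$.

**Step 1: The fitted model covers the chain.** Let $F=\chi_{J^-}\chi_{J^+}\sqrt{P_J}$. By the Markov property,
$$F=\sum_{s,u,s'}\sqrt{P(s,u,s')}\ (\chi_{J^-}\psi_{J^-,(s,u)})\otimes(\chi_{J^+}\psi_{J^+,(u,s')}),$$
where $(s,u,s')$ are the states at the start, midpoint and end of $J$. Replace each factor by its projection onto $\mathcal V_{J^\pm}$. By (9) and orthogonality, this gives $f\in\mathcal V'_J$ with $\|f\|\le1$ and $\|f-F\|\le2\xi$.

On the segments under consideration, $F=\sqrt{P_J}$. Those with $|f(z)|<\sqrt{P_J(z)}/2$ thus have $P$-mass at most $16\xi^2\le\xi$. For the others, $Q(z)<P_J(z)/K$ implies $f(z)^2/Q(z)>K/4$.

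By (2), the last event has $W$-mass at most $8/K$. Its intersection with $G$ has $P$-mass at most $8/(\alpha K)=\xi$. After discarding mass $2\xi$, we may therefore assume
$$Q(z)\ge P_J(z)/K.\tag{12}$$

**Step 2: The trajectory's own slices have small total error.** Fix a positive level below that of $J$. Let $I_1,\dots,I_q$ be its intervals in $J$, in order, with $I_i=[a_i,b_i]$. For $z$ with $P_J(z)Q(z)>0$, put
$$\rho_i(z)=\langle\psi_{I_i,\partial z_{I_i}},\ g_{I_i,z,z_{b_i}}\rangle\in(0,1].$$
This depends only on $z_{\le a_i}$ and $z_{b_i}$. We claim that
$$\sum_{z:\,P_J(z)Q(z)>0}\frac{\sqrt{P_J(z)Q(z)}}{\prod_i\rho_i(z)}\le1.\tag{13}$$

To see this, first sum over the interior coordinates of $I_q$. This produces exactly $\rho_q$, which cancels. Next sum over its right endpoint. This produces the inner product of the square roots of two conditional laws, which is at most one. Repeating for $I_{q-1},\dots,I_1$, and then summing over the initial state, proves (13).

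Under (12), we have $P_J\le\sqrt K\sqrt{P_JQ}$. By (13), the segments satisfying (12) and $\prod_i\rho_i<\xi/\sqrt K$ have $P$-mass at most $\xi$. For the others,
$$\sum_ih_{I_i,\partial z_{I_i}}(z)=2\sum_i(1-\rho_i)\le2\ln\frac{\sqrt K}\xi\le3\ln K.\tag{14}$$
After discarding mass $L\xi$, this holds at every level.

**Step 3: The sampled slices are at least as good.** There are fewer than $n$ intervals of positive level, and $S^2$ endpoint pairs. By (11) and (12), after discarding mass $\xi$ we have
$$h^*_{I,\partial z_I}\le h_{I,\partial z_I}(z)\qquad\text{for all }I\subsetneq J\text{ of positive level}.\tag{15}$$

**Step 4: Projection loses little.** Let $c_{I,\sigma}=P(x_I\notin C_I\mid\partial x_I=\sigma)$. By (9),
$$\mathrm{dist}(\psi_{I,\sigma},\mathcal V_I)\le\sqrt{c_{I,\sigma}}+\xi.$$
Projection is a contraction and is computed to error $\xi$. The best sampled slice therefore gives
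$$\Delta_{I,\sigma}\le\Big(\sqrt{c_{I,\sigma}}+\sqrt{h^*_{I,\sigma}}+2\xi\Big)^2\le3c_{I,\sigma}+3h^*_{I,\sigma}+12\xi^2.\tag{16}$$
If there is no sampled slice for $(I,\sigma)$, then $h^*_{I,\sigma}=2$ and (16) is trivial.

Given all endpoints at one level, the segments at that level are independent under $P$. The conditional probability that all lie in their sets $C_I$ is at most $\exp(-\sum_ic_{I_i,\partial z_{I_i}})$. The trajectories under consideration have this property. After discarding mass $L\xi$, we may thus assume at every level that
$$\sum_ic_{I_i,\partial z_{I_i}}\le\ln(1/\xi)\le\ln K.\tag{17}$$

$\blacksquare$ **Completion of the proof.** Level-$0$ intervals contribute nothing to $E_J$, and $J$ itself contributes at most one. For every remaining trajectory, (14)–(17) give
$$E_J(z)\le1+12L\ln K+12n\xi^2\le13L\ln K\le mL/4.$$
Hence $z\in C_J$. The discarded mass is at most $(2L+3)\xi$, which proves (10).

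If $x\in G\setminus C_{[0,n]}$, there is a minimal interval $J$ with $x_J\notin C_J$. Summing (10) over $J$ gives
$$P(G\setminus C_{[0,n]})\le n(2L+3)\xi\le5n^2\xi=\gamma/4.$$
Let $f$ be the projection of $\chi_{[0,n]}\sqrt P$ onto $\mathcal V$. Then $\|f\|\le1$. By (9) and orthogonality of different endpoint pairs, $\|f-\chi_{[0,n]}\sqrt P\|\le\xi$. Therefore
$$\|(f-\sqrt P)\mathbf 1_G\|\le\xi+\sqrt\gamma/2\le\sqrt\gamma.\qquad∎$$

## Appendix E: Proofs of Theorems 1, 3 and 4

**Proof of Theorem 1.** Let $M=\sum_j\pi_jP_j$ attain $\mathrm{opt}_k$, and let $G_0=\{x:\beta M(x)\le W(x)\}$. If $\pi_j\ge\beta/k$, then $(\beta^2/k)P_j\le W$ on $G_0$. For each such $j$, let $f_j$ be the vector given by Theorem 2. Set $f_j=0$ for the other components. With probability at least $1-\delta$, all these vectors exist and the final call to Fit succeeds.

Let $F=\sum_j\pi_jf_j^2$. Then $\sum_xF(x)\le1$ and, by (2), $\mathbb E_W[F/Q]\le1+\beta$. The triangle inequality in $\mathbb R^k$ gives $\sqrt F\ge\sqrt M-\zeta$ pointwise, where
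$$\zeta^2=\sum_j\pi_j\big(\sqrt{P_j}-|f_j|\big)_+^2.$$
The components of weight at least $\beta/k$ contribute at most $\beta$ to $\sum_{G_0}\zeta^2$, by Theorem 2. The others have total weight at most $\beta$. Hence $\sum_{G_0}\zeta^2\le2\beta$.

Outside $G_0$ we have $\sqrt{WM}\le\sqrt\beta\,M$. Writing $g=\sqrt{WF}$ and applying Cauchy–Schwarz, we obtain
$$\sum_xg\ge\sum_x\sqrt{WM}-\sqrt\beta-\sqrt{2\beta}\ge1-\tfrac12\mathrm{opt}_k^2-3\sqrt\beta.$$

Since $\sqrt g$ lies between $\sqrt W$ and $\sqrt F$,
$$\|\sqrt W-\sqrt g\|^2\le\|\sqrt W-\sqrt F\|^2\le2-2\sum_xg\le\mathrm{opt}_k^2+6\sqrt\beta.$$
Since $g$ vanishes wherever $Q$ does,
$$\|\sqrt g-\sqrt Q\|^2\le\sum_x\frac{(g-Q)^2}Q=\mathbb E_W[F/Q]-2\sum_xg+1\le\mathrm{opt}_k^2+7\sqrt\beta.$$
The triangle inequality now gives
$$H(W,Q)\le2\,\mathrm{opt}_k+2\sqrt7\,\beta^{1/4}\le2\,\mathrm{opt}_k+\varepsilon.\qquad∎$$

**Proof of Theorem 3.** Run Algorithm 1 with parameters $(\alpha,\varepsilon/4,\delta/2)$, and return $Q=\mathrm{Fit}(\mathcal V,1,\delta/2)$. Here $G$ is the whole support of $P$.

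Let $f$ be given by Theorem 2. The set $\{|f|<\sqrt P/2\}$ has $P$-mass at most $\varepsilon$. Elsewhere, $P/Q>t/\alpha$ implies $f^2/Q>t/(4\alpha)$. By (2), this event has $W$-mass at most $8\alpha/t$, and hence $P$-mass at most $8/t$. ∎

**Proof of Theorem 4.** We may assume that the tree decomposition has at most $n$ bags. Remove a centroid bag and recursively construct path decompositions of the remaining subtrees. Concatenate them, and add the removed bag to every bag. This standard construction gives a path decomposition with at most $n$ bags, each of size $O((w+1)\log n)$.

Encode a configuration by the sequence of its restrictions to these bags. The encoding is injective, so it preserves Hellinger distances. Each bag separates the earlier variables from the later ones. Every graphical model on the graph therefore becomes a Markov chain with $S=|\Sigma|^{O((w+1)\log n)}$ states.

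Apply Theorem 1 to the encoded samples. Decode its output by reading each variable from the first bag that contains it. Decoding inverts the encoding and cannot increase Hellinger distance. The preimage of a configuration is a product set, so Appendix B also provides density evaluation. ∎
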